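# Posterior expectations for log-Gaussian process models at subpolynomial cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing normalizing constants and posterior expectations for log-Gaussian Cox and log-Gaussian density models, in which the unknown is a rough Gaussian field. For sufficiently regular product-form priors in the plane, multi-index sequential Monte Carlo reaches an error $\varepsilon$ at the canonical cost $\varepsilon^{-2}$. We prove that the true complexity exponent is zero: a deterministic algorithm achieves error $\varepsilon$ at cost $O(\varepsilon^{-p})$ for every $p>0$. The result holds for these priors with any positive regularity. It also holds for Matérn priors and separable space–time priors of any smoothness, in any dimension $D\ge2$. The sample paths need only be Hölder continuous. What we use is analyticity of the covariance away from its singular set, and we show that finite smoothness cannot replace it.

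## 1 Introduction

Bayesian inference for a random field involves a discretization error and an integration error. Multilevel Monte Carlo [5] balances the two across resolutions. In favourable cases it attains root mean square error $\varepsilon$ at the canonical cost $\varepsilon^{-2}$. Multi-index Monte Carlo [8] refines each direction separately, and keeps this rate in higher dimensions when the field has mixed regularity.

Law, Walton, Yang and Jasra [11] developed multi-index sequential Monte Carlo ratio estimators for posterior expectations. Their hardest examples are the planar log-Gaussian Cox (LGC) and log-Gaussian process (LGP) models. They replace the usual isotropic prior [14] by one with a product-form spectrum. The costs they report are about $\varepsilon^{-9/2}$ for a single level, $\varepsilon^{-5/2}$ for the multilevel method and $\varepsilon^{-2}$ for the multi-index method. Their theory needs a regularity parameter $\beta>1$ and a likelihood bounded above and below, and the variance rate is verified for LGP only. A randomized version [12] removes the discretization bias and has the same complexity.

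Sparse quadrature can beat the canonical rate [4, 9], but its algebraic rate is limited by the summability of an expansion of the field, and deteriorates for rough fields. Arbitrarily high rates are known for smooth fields; see [16] for LGC discretizations and [18] for elliptic equations. This suggests that roughness forces a positive complexity exponent.

We show that it does not. With $\ell=\lceil\log(1/\varepsilon)\rceil$, posterior expectations in both models can be computed to error $\varepsilon$ at cost
$$\exp\Big(C\,\ell\,\frac{\log\log \ell}{\log \ell}\Big)=\varepsilon^{-o(1)} .$$
This covers the prior of [11] for every $\beta>0$, and the isotropic prior that it replaced. The product-form case is the delicate one. Its covariance is singular along whole lines, so even distant points interact non-smoothly.

The proof has three steps.

1. Few mixed differences of the field are large. Hence the field is uniformly close to one of a short list of step functions. Expanding about these gives integrals over $k\le K=O(\ell/\log\ell)$ interacting particles. At this size $(\log\ell)^K$ is subpolynomial in $1/\varepsilon$, whereas $K!$ is not.
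2. After the particles are sorted in each direction, their sorted coordinates can be integrated with $(\log \ell)^{O(K)}$ nodes.
3. There remain up to $k!^{D-1}$ ways of assembling sorted coordinates into points. We sum over them by a compressed dynamic programme with $(\log\ell)^{O(K)}$ states.

Several ingredients are borrowed. Mixed differences are used as in [8, 11]. Separating large from small fields, and rewriting a Gaussian expectation as a gas of charges, are standard in constructive field theory [6]. The link between accuracy and the cost of high orders of an expansion is made in [15], where it gives polynomial complexity. We also use logarithmic variables for singular integrals [17], far-field expansions [7], dynamic programming over subsets [1] and recombination [13]. The compression of partial solutions resembles the rank-based method of [2].

Section 2 describes the models and Section 3 reviews two computational tools. Section 4 states the results and verifies the assumption. Section 5 carries out steps 2 and 3, and the appendix carries out step 1.

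## 2 Motivating Problems

### 2.1 Log-Gaussian process models

Let $\Omega=[0,1]^D$ with $D\ge2$, and let $|\cdot|$ be the maximum norm. Under the prior, $x$ is a continuous Gaussian field on $\Omega$ with constant mean $\bar x$ and covariance $c(z-z')$. Put $M(x)=\int_\Omega e^{x(z)}dz$. Given data $\bar z_1,\dots,\bar z_n\in\Omega$, the likelihoods are
$$\text{(LGC)}\quad L(x)=e^{\sum_j x(\bar z_j)}e^{-M(x)},\qquad\qquad \text{(LGP)}\quad L(x)=e^{\sum_j x(\bar z_j)}M(x)^{-n}.$$
Write $f(\varphi)=\mathbb E[L\varphi]$ for the prior expectation. The normalizing constant is $f(1)$ and the posterior expectation is $\pi(\varphi)=f(\varphi)/f(1)$. We consider
$$\varphi(x)=\exp\Big(\sum_{j=1}^{n'}\vartheta_j\,x(z_j')\Big)M(x)^r,\qquad \vartheta_j,r\in\mathbb R,\quad z'_j\in\Omega. \tag{2.1}$$
This includes the quantity $M$ studied in [11], the intensity $e^{x(z)}$, the density $e^{x(z)}/M$, and all their joint moments.

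### 2.2 Priors

Write $z=(y,t)\in\mathbb R^{D-1}\times\mathbb R$. For $\nu_0,\lambda>0$ and $\operatorname{Re}w\ge0$, let
$$\Phi(w)=\int_0^\infty u^{\nu_0-1}e^{-u-\lambda w/u}\,du .$$
Up to constant factors, our examples are as follows.

* **Product form.** The prior of [11] has $D=2$ and $c(y,t)=c_1(y)c_1(t)-\theta_3^{-\beta-1}$, where
$$c_1(t)=\sum_{j\in\mathbb Z}(\theta_3+j^2)^{-(\beta+1)/2}e^{\pi\mathrm i jt},\qquad\theta_3,\beta>0 .$$
The subtracted constant accounts for the missing zero mode.
* **Matérn.** Here $c(z)=\Phi(z\cdot z)$. The case $\nu_0=1/2$ is the exponential covariance of [14].
* **Separable space–time.** Here $c(y,t)=\Phi_1(y\cdot y)\Phi_2(t^2)$ for two functions of the type $\Phi$; compare [3].

## 3 Computational Methodology

Cost is the number of real arithmetic operations, comparisons, and evaluations of $c$ and of elementary functions. Rounding errors are not considered. Constants $C$ may depend on $D$, the prior, the data and $\varphi$, but not on $\varepsilon$.

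### 3.1 Recombination

**Lemma 3.1.** *Suppose we are given a positive measure with $N_0$ atoms, and the values of $N$ real functions at these atoms. In $O(N_0N^3)$ operations one can find a positive measure, carried by at most $N+1$ of the atoms, with the same mass and the same $N$ integrals.*

*Proof.* This is Carathéodory's argument. On any $N+2$ atoms there is a nonzero signed measure that annihilates the constant and the $N$ functions. Subtract the largest multiple of it that keeps all weights nonnegative. This removes an atom, and we repeat. ∎

### 3.2 Cubature

If $G$ is holomorphic with $|G|\le G_0$ on $\{\zeta\in\mathbb C^p:|\zeta|\le2\}$, its Taylor polynomial $G_P$ of total degree $P$ satisfies
$$|G-G_P|\le 2^{-P}G_0\quad\text{on }\{|\zeta|\le1\}. \tag{3.1}$$
To see this, apply Cauchy's estimate to $\lambda\mapsto G(\lambda\zeta)$.

**Lemma 3.2.** *Let $N=\binom{P+p}{p}$. At cost polynomial in $p$, $P$ and $N$, one can construct a probability measure on $[-1,1]^p$ with at most $N+1$ atoms that gives the average of every such $G$ to within $2^{1-P}G_0$.*

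*Proof.* Fejér's first rule with $P+1$ nodes has explicit positive weights and is exact in degree $P$. Add one variable at a time. After each addition, apply Lemma 3.1 to the monomials of total degree at most $P$. The final rule is exact for these monomials, and (3.1) applies. ∎

## 4 Inference at subpolynomial cost

### 4.1 Formulation

**Assumption 4.1.** *There are $\kappa\in(0,\frac12]$ and $\nu\in(0,1)$ such that $c$ extends to the set*
$$\mathcal K=\bigcup_{(y,t)\in[-1,1]^D}\big\{(\eta,\tau)\in\mathbb C^{D-1}\times\mathbb C:\ |\eta-y|\le\kappa|y|,\ |\tau-t|\le\kappa|t|\big\}$$
*as a function that is $\nu$-Hölder continuous on $\mathcal K$ and holomorphic in its interior.*

Thus $c$ may be singular on both $\{y=0\}$ and $\{t=0\}$. On either set it is still holomorphic in the other variable, as a uniform limit of holomorphic functions.

Append the points $z'_j$ to the list $(\bar z_j)$. Then $L\varphi=e^{\sum_j\vartheta_jx(\bar z_j)}g(M)$, where $g(u)=u^re^{-u}$ or $g(u)=u^{r-n}$. By the Cameron–Martin formula, $f(\varphi)$ is an explicit constant times
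$$\mathbb E\,g(M_0),\qquad M_0=\int_\Omega w_0e^{x},\qquad w_0(z)=\exp\Big(\bar x+\sum_j\vartheta_jc(z-\bar z_j)\Big), \tag{4.1}$$
where from now on $x$ is centred.

We assume throughout that $\ell$ is large, and set
$$\gamma=\frac{\nu}{40D},\quad \delta=\ell^{-\gamma},\quad K=\Big\lceil\frac{3\ell}{\gamma\log\ell}\Big\rceil,\quad B=\lceil\ell^{1-\gamma}\rceil,\quad Q=\ell^{1+2\gamma}.$$
Since $6\gamma\le\nu$,
$$Q^2B^{-1-\nu}\le\ell. \tag{4.2}$$

We write $\mathrm{poly}$ for a quantity bounded by $\ell^C$. A quantity is *negligible* if it is $O(e^{-A\ell})$ for every $A$. It is *admissible* if it is at most $(\log\ell)^{CK}$. An admissible quantity is at most $e^{\ell}$, and a product of boundedly many is admissible. Examples are
$$C^K,\qquad \mathrm{poly}^{\,B(\log\ell)^C},\qquad \binom{P+p}{p}\ \text{ for }P\le C\ell\log^2\ell,\ p\le CK .$$
For $\mathrm{poly}^K$ and $K!$ we have only the bound $e^{C\ell}$.

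A *particle integral* is an expression
$$I=\sum_{m\in\mathcal M}\int_{\Omega^k}F\,dz_1\cdots dz_k,\qquad F=e^{-V/2}\prod_{i=1}^kw_0(z_i)\,w_1(z_i,m_i),\qquad V=\sum_{i,j}\omega_i\omega_jc(z_i-z_j),$$
with the following properties.

* **(P1)** We have $k\le K$, and the labels range over $\mathcal M=\{m\in\mathbb Z^k:\sum_i|m_i|\le\ell\log^2\ell\}$. Particle $i\le k$ has charge $\omega_i=m_i/\delta$.
* **(P2)** The sum defining $V$ also includes at most $B$ fixed sites $z_i\in\Omega$, $i>k$, with fixed real charges. In total, $\sum_i|\omega_i|\le Q$.
* **(P3)** A given set $\mathcal B\subset[0,1]$ of at most $3B$ *knots* contains the multiples of $1/B$, and all coordinates of the fixed sites and of the $\bar z_j$.
* **(P4)** The complex function $w_1(\cdot,m_i)$ is constant on each half-open cell of the grid $\mathcal B^D$. Its modulus and its cost of evaluation are $\mathrm{poly}$.

The following reduction is proven in Appendix A.

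**Proposition 4.1.** *Under Assumption 4.1, one can construct at admissible cost a linear combination of particle integrals that equals $\mathbb E\,g(M_0)+O(e^{-2\ell})$. Its number of terms is admissible, and its coefficients have modulus at most $e^{2\ell}$.*

### 4.2 Main result

The central technical result is proven in Section 5.

**Theorem 4.1.** *Under Assumption 4.1, for each fixed $A$, a particle integral can be computed to within $e^{-A\ell}$ at admissible cost.*

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\varphi$ be as in (2.1). For both LGC and LGP there is a deterministic algorithm that, for all small $\varepsilon$, computes $f(1)$ and $\pi(\varphi)$ to within $\varepsilon$ with*
$$\mathrm{COST}\le\exp\Big(C\,\ell\,\frac{\log\log\ell}{\log\ell}\Big),\qquad \ell=\lceil\log(1/\varepsilon)\rceil .$$
*In particular, $\mathrm{COST}=O(\varepsilon^{-p})$ for every $p>0$.*

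*Proof.* Apply Theorem 4.1 with $A=5$ to each term in Proposition 4.1, and take the real part of the result. By (4.1), this gives $f(\varphi)$ and $f(1)$ with error $O(e^{-2\ell})$ at admissible cost. Since $f(1)>0$, their ratio also has error $O(e^{-2\ell})$. ∎

**Remark 4.1.** This is an asymptotic statement for fixed $n$ and $D$. The constants are very large, and we do not propose the algorithm as a practical substitute for [11]. Products of three or more rough factors are not covered.

### 4.3 Verification of assumptions

**Proposition 4.2.** *All priors of Section 2.2 satisfy Assumption 4.1.*

*Proof.* For $\operatorname{Re}a,\operatorname{Re}b\ge0$ we have $|e^{-a}-e^{-b}|\le2|a-b|^\nu$. Hence $\Phi$ is $\nu$-Hölder on the closed right half-plane for $\nu<\min\{\nu_0,1\}$. It is holomorphic in the open half-plane.

Take $\kappa=1/(4D)$. On $\mathcal K$, the numbers $\eta\cdot\eta$ and $\tau^2$ have positive real part unless $\eta=0$ or $\tau=0$, respectively. The required extension property is preserved by sums and products, so the last two families are covered.

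For the first family, Poisson summation shows that $c_1(t)$ is a multiple of $\sum_{j\in\mathbb Z}\Phi((t+2j)^2)$, with $\nu_0=\beta/2$ and $\lambda=\pi^2\theta_3/4$. The terms with $j\ne0$ decay exponentially, and their sum is holomorphic near $\{|\operatorname{Re}\tau|\le1+\kappa,\ |\operatorname{Im}\tau|\le\kappa\}$. ∎

Finite smoothness of the covariance would not suffice, even for the LGC normalizing constant with $n=0$ and $\bar x=0$.

**Proposition 4.3.** *Let $c_0$ be a Matérn covariance and let $q\ge2\nu_0+D$ be an integer. For small $\epsilon_0>0$, consider the covariances $c_0+\psi$, where $\psi$ is even, supported in $[-1,1]^D$, and $\|\psi\|_{C^q}\le\epsilon_0$. A deterministic algorithm that computes $\mathbb Ee^{-M}$ to within $\varepsilon$ for all of them needs at least $C^{-1}\varepsilon^{-D/q}$ covariance evaluations when $\varepsilon$ is small.*

*Proof.* The Fourier transforms satisfy $\hat c_0(\xi)\ge C^{-1}(1+|\xi|)^{-2\nu_0-D}$ and $|\hat\psi(\xi)|\le C\epsilon_0(1+|\xi|)^{-q}$. So these functions are covariances.

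Suppose the algorithm makes at most $N\ge1$ evaluations when given $c_0$. Divide $[0,\frac12]^D$ into between $4N$ and $CN$ equal cubes. Place a nonnegative bump of height $C^{-1}N^{-q/D}$ in each cube whose interior contains neither an evaluation point nor its negative. Symmetrize to obtain $\psi$. The algorithm returns the same answer for $c_0$ and $c_0+\psi$.

Along the covariances $c_0+s\psi$, Gaussian interpolation and $\psi(0)=0$ give
$$\frac{d}{ds}\mathbb Ee^{-M}=\frac12\iint\psi(z-z')\,\mathbb E\,e^{x(z)+x(z')-M}\,dz\,dz' .$$
By Jensen's inequality the inner expectation is at least $\exp(-e^{c_0(0)/2})$. The two true values therefore differ by at least $C^{-1}N^{-q/D}$. ∎

## 5 Proofs relating to Theorem 4.1

The case $k=0$ is explicit, so let $k\ge1$. The constant in the word "admissible" may depend on $A$, while the constants in bounds $e^{C\ell}$ do not. Since $V$ is a variance,
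$$|F|\le\mathrm{poly}^k\le e^{C\ell}\quad\text{at real configurations.} \tag{5.1}$$

Let $z\in[-1,1]^D$ with $z_d\ne0$. On the disc of radius $\kappa|z_d|$ in coordinate $d$, the function $c$ varies by at most $C|z_d|^\nu$. Cauchy's estimate gives
$$|\partial_d^jc(z+\lambda e_d)|\le C|z_d|^{\nu-j},\qquad j=1,2,\quad|\lambda|\le\kappa|z_d|/2. \tag{5.2}$$
For $d=D$ this remains true when $y$ is replaced by a complex $\eta$ with $|\eta-y|<\kappa|y|$.

The following construction is used twice. Suppose the particles have coordinates $t_1<\dots<t_k$ in some direction, none of them a knot. Scan them in this order. *Pin* a particle if, on including it, the absolute charge accumulated since the previous pin exceeds $Q/B$. The other particles are *free*. There are at most $B$ pins, and their ranks depend only on the sequence of labels.

The knots and pins cut $[0,1]$ into open *blocks*. Each block has length at most $1/B$ and contains absolute charge at most $Q/B$. Let $H_i$ be the block of the free particle $i$, and put
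$$\varpi(t)=|t|^{\nu-1}\min\{1,1/(B|t|)\}.$$
Since $\int_{\mathbb R}\varpi\le CB^{-\nu}$, summing first over $i$ and using (4.2) gives
$$\sum_{j}\sum_{i\text{ free}}|\omega_i\omega_j|\int_{H_i}\varpi(t-t_j)\,dt\le Q\cdot\frac QB\cdot CB^{-\nu}\le C\ell. \tag{5.3}$$
Here $j$ runs over all particles and fixed sites.

### 5.1 Integration over sorted coordinates

Let $\mathcal S=\{0<t_1<\dots<t_k<1\}$.

**Lemma 5.1.** *For each $A$ and $m\in\mathcal M$ one can construct, at admissible cost, a cubature rule $\mathcal Q_m$ on $\mathcal S$. Its weights are positive with admissible sum, and no coordinate of a node is a knot. For any direction $d$, and any fixed values of the other coordinates, $\mathcal Q_m$ integrates $F$ with labels $m$ over the $d$-th coordinates in $\mathcal S$ with error at most $e^{-A\ell}$.*

*Proof.* **Coordinates.** Split $\mathcal S$ according to the number of particles between each pair of consecutive knots. There are at most $2^{k+3B}$ pieces, and the factors $w_1$ are constant on each. Fix one piece.

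The integral over $p\ge1$ ordered points in an interval of length $\lambda$ equals $\lambda^p/p!$ times an expectation in which the $p+1$ gaps are
$$\lambda e^{\theta_j}\Big/\sum_{j'=0}^pe^{\theta_{j'}},\qquad j=0,\dots,p .$$
Here the $e^{\theta_j}$ are independent standard exponential variables, so $\theta_j$ has density $\exp(\theta-e^\theta)$.

Apply this first to the pins in each interval between knots, using variables $\theta'$. Then apply it to the free particles in each block, using variables $\theta''$. There are at most $2\min\{k,B\}$ variables $\theta'$ and at most $2k$ variables $\theta''$. The integral over the piece becomes $\int G\,d\theta'd\theta''$, where $G$ is the product of $F$, the factors $\lambda^p/p!$ and the densities.

**Complex bounds.** Let every variable have imaginary part at most $\kappa_1=\kappa/16$ in modulus. Each gap then has argument at most $4\kappa_1$ in modulus, and so does each sum of gaps. Write the resulting positions as $t_i+\mathrm iv_i$, with $v=0$ at the knots. The real parts are ordered as before, and any two particles or knots satisfy
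$$|v_i-v_j|\le\tfrac\kappa2|t_i-t_j| . \tag{5.4}$$
By Assumption 4.1 and (P3), $G$ is holomorphic on this strip and $|V|\le CQ^2$. The densities have modulus at most one there. Hence
$$|G|\le e^{C\ell}e^{-\operatorname{Re}V/2}\le e^{CQ^2}.$$

We claim that $|G|\le e^{C\ell}$ when $\theta'$ is real. In that case $v$ also vanishes at the pins. First derivatives of $c$ are real at real points, and $V(t)\ge0$. Taylor's formula, (5.2) and (5.4) therefore give
$$\operatorname{Re}V\ge-C\sum_{v_i\ne v_j}|\omega_i\omega_j|\,|v_i-v_j|^2\,|t_i-t_j|^{\nu-2}.$$
By (5.4), pairs in a common block contribute at most $Q(Q/B)B^{-\nu}\le\ell$ to this sum.

For the other pairs use $|v_i-v_j|^2\le2v_i^2+2v_j^2$. Let $i$ be free with $t_j\notin H_i$, and let $\varrho=\operatorname{dist}(t_i,\partial H_i)$. Then $|v_i|\le\varrho\le\min\{|t_i-t_j|,1/B\}$. Integrating $\varpi$ over $|t-t_i|\le\varrho/2$ shows that
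$$v_i^2\,|t_i-t_j|^{\nu-2}\le\varrho\,\varpi(t_i-t_j)\le C\int_{H_i}\varpi(t-t_j)\,dt .$$
Now (5.3) yields $\operatorname{Re}V\ge-C\ell$, which proves the claim.

**The rule.** Cover each of the sets $\{\|\theta'\|_1\le A'\ell\}$ and $\{\|\theta''\|_1\le A'\ell\}$ by grid cubes of side $\kappa_1$. The number of cubes is admissible. Since $\mathbb Ee^{|\theta_j|/2}<\infty$, (5.1) bounds the integral outside the product of the two covers by $e^{C\ell-A'\ell/2}$.

On each product of cubes apply Lemma 3.2 twice. First use degree $\ell^3$ in $\theta'$, with the bound $e^{CQ^2}$. Then, at each real node $\theta'$, use degree $A'\ell$ in $\theta''$, with the bound $e^{C\ell}$. For a large integer $A'$ the total error is at most $e^{-A\ell}$.

The node counts are at most $\binom{\ell^3+2B}{2B}+1$ and $\binom{A'\ell+2k}{2k}+1$, which are admissible. After absorbing the factors of $G$ other than $F$ into the weights, each product of cubes has total weight at most one. The rule depends on neither $d$ nor the other coordinates. ∎

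### 5.2 Summation over matchings

Fix label sequences $m^1,\dots,m^D\in\mathcal M$, and a node $t^d$ of $\mathcal Q_{m^d}$ for each $d$. A *cell* is a tuple of ranks $(i_1,\dots,i_D)\in\{1,\dots,k\}^D$ with $m^1_{i_1}=\dots=m^D_{i_D}$. It represents a particle with this common label at the point $(t^1_{i_1},\dots,t^D_{i_D})$. A *matching* is a set of $k$ cells that uses every rank in every direction exactly once. Our task is to approximate
$$\Sigma=\sum_{\text{matchings}}F .$$

**A tree of boxes.** A *box* is a product $\mathcal I=I_1\times\dots\times I_{D-1}$ of nonempty sets of consecutive ranks. The last direction is never subdivided. The *size* of the box is
$$\sigma=\max_{d<D}\ \max_{i,i'\in I_d}|t^d_i-t^d_{i'}| .$$
The root is $\{1,\dots,k\}^{D-1}$, and boxes of size zero are leaves.

Put $\Lambda=\lceil\log\ell\rceil$. If $\sigma>0$, choose a direction $d$ attaining the maximum, and divide the range of $(t_i^d)_{i\in I_d}$ into $\Lambda$ equal open intervals. One of them contains at most $k/\Lambda$ of these values. Cut at its midpoint, sending a value at the cut to the left. This gives two nonempty children. The tree has fewer than $2k^{D-1}$ boxes.

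**Partial matchings.** A *state* $(\mathcal I,U)$ consists of a box and sets of ranks $U_1,\dots,U_D$ of equal cardinality, with $U_d\subset I_d$ for $d<D$. The number of states is admissible.

An *inner* configuration $\mathsf p$ of the state is a set of cells that uses exactly the ranks in $U$, each once. An *outer* configuration $\mathsf q$ uses exactly the remaining ranks, each once, and has no cell with $(i_1,\dots,i_{D-1})\in\mathcal I$. Then $\mathsf p\cup\mathsf q$ is a matching.

**Lemma 5.2.** *For each $A$ and each state, there is an explicit list of functions of $\mathsf p$ with the following property. For every outer configuration $\mathsf q$, the function $\mathsf p\mapsto F(\mathsf p\cup\mathsf q)$ is uniformly within $e^{-A\ell}$ of their linear span. The length of the list and the cost of evaluating it are admissible.*

*Proof.* A leaf state has at most one inner configuration, so assume $\sigma>0$. Name the inner particles by their last ranks $u\in U_D$, and the outer ones by $v\notin U_D$. The last coordinates $t_u$ and the charges $\omega_u$ do not depend on $\mathsf p$. Only the positions $y_u\in[0,1]^{D-1}$ vary. We have
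$$F(\mathsf p\cup\mathsf q)=F_{\rm in}(\mathsf p)F_{\rm out}(\mathsf q)\,e^{-E},\qquad E=\sum_{u,v}\omega_u\omega_v\,c(y_u-y_v,t_u-t_v).$$
Here $F_{\rm in}$ contains the weights of the inner particles, and their interactions with one another and with the fixed sites. By (5.1), it suffices to approximate $e^{-E}$ with small relative error.

**Patterns.** The box is bounded by at most $2(D-1)$ cuts. Call $u$ *exceptional* if $y_u$ is at distance less than $\sigma/(2\Lambda)$ from one of them. Each cut was made in a box of size at least $\sigma$, and each rank is used once. So there are at most $2Dk/\Lambda$ exceptional particles. Every other $y_u$ is at distance at least $\sigma/(2\Lambda)$ from all the $y_v$.

Cover the positions belonging to $\mathcal I$ by $(C\Lambda)^{D-1}$ disjoint half-open cubes $W$ of half-side $\varrho=\kappa\sigma/(20\Lambda)$. The *pattern* of $\mathsf p$ records which particles are exceptional, their exact positions, and the cube containing each remaining particle. The number of patterns is at most
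$$2^k\,k^{2D^2k/\Lambda}\,(C\Lambda)^{Dk},$$
which is admissible because $\Lambda\ge\log k$.

Fix $\mathsf q$ and a pattern that occurs. The exceptional particles contribute a constant $E_0$ to $E$. From now on $u$ is not exceptional. Write $y_u=y_W+\varrho\hat y_u$, where $y_W$ is the centre of its cube and $|\hat y_u|\le1$. Since $4\varrho<\kappa|y_W-y_v|$, the function $c(y_W+\varrho\hat y-y_v,t)$ is bounded and holomorphic in $|\hat y|\le4$ for each $t\in[-1,1]$.

**Splitting the interaction.** Let $\tau_j$ be the endpoints of the blocks in direction $D$. There are at most $4B$ of them. Let $\lambda_j$ be the associated piecewise linear hat functions. In $E$, replace $c(y_u-y_v,t_u-t_v)$ by its interpolant
$$\sum_j\lambda_j(t_u)\,c(y_u-y_v,\tau_j-t_v).$$
This is exact if $u$ is pinned. If $u$ is free, the error is at most $C\int_{H_u}\varpi(t-t_v)\,dt$, also for complex $|\hat y_u|\le4$. Indeed, if $\operatorname{dist}(t_v,H_u)\le|H_u|$, the error is at most $\int_{H_u}|\partial_Dc|$. Otherwise it is at most $|H_u|\int_{H_u}|\partial_D^2c|$. In both cases (5.2) gives the stated bound. By (5.3), the total change in $E$ is at most $C\ell$.

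The interpolated sum is
$$\sum_{j,W}\ \sum_{u:\,y_u\in W}\omega_u\lambda_j(t_u)\,G_{j,W}(\hat y_u),\qquad G_{j,W}(\hat y)=\sum_v\omega_v\,c(y_W+\varrho\hat y-y_v,\tau_j-t_v).$$
For each occupied cube, $|G_{j,W}|\le CQ$ on $|\hat y|\le4$. Replace $G_{j,W}$ by its Taylor polynomial of degree $q=\lceil2\log_2Q\rceil$. By (3.1), this changes the sum by at most $CQ^22^{-q}\le C$ on $|\hat y_u|\le2$.

We have obtained $E=E_0+E_1+E_2$. The term $E_2$ is holomorphic in the at most $Dk$ variables $(\hat y_u)$, with $|E_2|\le C\ell$ on the polydisc of radius $2$. The term $E_1$ satisfies $|E_1|\le CQ^2$. It is a linear combination, with coefficients depending on $\mathsf q$, of the moments
$$\sum_{u:\,y_u\in W}\omega_u\lambda_j(t_u)\,\hat y_u^{\alpha},\qquad \|\alpha\|_1\le q .$$
There are at most $CB(\log\ell)^{2D}$ moments, and they do not depend on $\mathsf q$.

**The list.** Replace $e^{-E_1}$ by its Taylor polynomial in $E_1$ of degree $\ell^3$. Since $CQ^2\le\ell^{5/2}$, the relative error is negligible. Replace $e^{-E_2}$ by its Taylor polynomial in $(\hat y_u)$ of total degree $A'\ell$. By (3.1), the relative error is at most $e^{2C\ell}2^{-A'\ell}$.

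For a large integer $A'$ we may therefore take the list of all products of four factors:

* the indicator of a pattern;
* the function $F_{\rm in}$;
* a monomial of degree at most $\ell^3$ in the moments;
* a monomial of degree at most $A'\ell$ in $(\hat y_u)$.

Each factor has an admissible number of choices, and each product costs $\mathrm{poly}$ to evaluate. ∎

**Lemma 5.3.** *For each $A$, the sum $\Sigma$ can be computed to within $e^{-A\ell}$ at admissible cost.*

*Proof.* Use the lists of Lemma 5.2 with accuracy $\epsilon=e^{-A'\ell}$. For each state let $\mu_{\mathcal I,U}$ be counting measure on its inner configurations. Working upwards from the leaves, we construct positive measures $\hat\mu_{\mathcal I,U}$ with the same masses and with admissibly many atoms. At a leaf, take $\hat\mu=\mu$.

If $\mathcal I$ has children $\mathcal I'$ and $\mathcal I''$, then taking unions of configurations gives
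$$\mu_{\mathcal I,U}=\sum_{U=U'\sqcup U''}\mu_{\mathcal I',U'}\otimes\mu_{\mathcal I'',U''}.$$
The sum is over the at most $2^{Dk}$ splittings that give two states. Form the same sum with the measures $\hat\mu$ of the children. Apply Lemma 3.1 to it, using the real and imaginary parts of the list for $(\mathcal I,U)$. The result is $\hat\mu_{\mathcal I,U}$. The total cost is admissible.

Let $n_{\mathcal I}$ be the number of boxes in the subtree of $\mathcal I$. We claim that, for every outer configuration $\mathsf q$,
$$\Big|\int F(\mathsf p\cup\mathsf q)\,(\mu_{\mathcal I,U}-\hat\mu_{\mathcal I,U})(d\mathsf p)\Big|\le2\epsilon\,n_{\mathcal I}\,\mu_{\mathcal I,U}(1).$$
The union of $\mathsf q$ with an inner configuration of one child is an outer configuration of the other. By induction, replacing the measures of the two children in turn gives an error of at most $2\epsilon(n_{\mathcal I'}+n_{\mathcal I''})\mu_{\mathcal I,U}(1)$. By Lemma 5.2, recombination adds at most $2\epsilon\mu_{\mathcal I,U}(1)$. This proves the claim.

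At the root take all ranks in $U$, so that $\mathsf q$ is empty. The error in $\Sigma$ is then at most $4\epsilon k^{D-1}k!^{D-1}\le e^{(C-A')\ell}$. Choose $A'$ large. ∎

### 5.3 Proof of Theorem 4.1

Split $\Omega^k$ according to the order of the particles in each direction. This gives $k!^D$ copies of $\mathcal S^D$. On each copy apply $\mathcal Q_{m^1}\otimes\dots\otimes\mathcal Q_{m^D}$, where $m^d$ is the label sequence read in the order of direction $d$. Use Lemma 5.1 with accuracy $e^{-A'\ell}$, replacing one direction at a time. The total error is at most
$$|\mathcal M|\,k!^D\,D\,e^{(D-1)\ell}e^{-A'\ell}\le e^{(C-A')\ell}.$$

Now group the terms by $(m^1,\dots,m^D)$ and by the nodes. Within a group every matching occurs $k!$ times, once for each numbering of its particles, and $F$ does not depend on the numbering. So the approximation is $k!$ times a linear combination of sums $\Sigma$. The number of these sums and their total weight are admissible. Compute each by Lemma 5.3 with accuracy $e^{-A'\ell}$, and take $A'$ large. ∎

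## Appendix A. Proof of Proposition 4.1

### A.1 Few mixed differences are large

Choose $J=O(\log\ell)$ with $\ell\,2^{-J\nu/4}\le\delta/2$, and set
$$h=\frac{\delta}{2(J+1)^D},\qquad s_0=\lceil\ell^{1-2\gamma}\rceil,\qquad s=(J+1)^Ds_0=o(B).$$
Write $[t]_j=2^{-j}\lfloor2^jt\rfloor$. For $\alpha\in\{0,\dots,J\}^D$ and $z\in[0,1)^D$, put
$$x_\alpha(z)=x([z_1]_{\alpha_1},\dots,[z_D]_{\alpha_D}).$$
Let $\Delta x_\alpha$ be the mixed backward difference in $\alpha$, where terms with a negative index are zero.

The function $\Delta x_\alpha$ is constant on each dyadic rectangle $R$ with sides $2^{-\alpha_1},\dots,2^{-\alpha_D}$. Its value $\xi_R$ is a signed sum of at most $2^D$ values of $x$. There are $\mathrm{poly}$ rectangles in all, and telescoping gives
$$x_{(J,\dots,J)}=\sum_R\xi_R1_R .$$
Call $R$ *large* if $|\xi_R|>h/4$.

**Lemma A.1.** *Let $\mathcal G$ be the event that $\|x\|_{C^{\nu/4}}\le\ell^{2/3}$ and at most $s$ rectangles are large. Then $\mathbb P(\mathcal G^c)$ is negligible.*

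*Proof.* We have $\mathbb E|x(z)-x(z')|^2\le C|z-z'|^\nu$. By the theorems of Kolmogorov and Fernique, the norm bound fails with probability at most $Ce^{-\ell^{4/3}/C}$.

Let $R$ and $R'$ have the same shape $\alpha$, and be offset by $o_d$ side lengths in direction $d$. In each direction with $|o_d|\ge2$, the covariance of $\xi_R$ and $\xi_{R'}$ involves a second difference of $c$. Its step is at most $2^{-\alpha_d}$, and it is taken where $|z_d|\ge|o_d|2^{-\alpha_d-1}$. Cauchy's estimate on polydiscs with radii $\kappa|z_d|$ in these directions gives
$$|\operatorname{Cov}(\xi_R,\xi_{R'})|\le C\prod_d(1+|o_d|)^{-2}.$$
The increment bound also gives $|\operatorname{Cov}(\xi_R,\xi_{R'})|\le C2^{-\nu|\alpha|}$. Take the geometric mean of the two bounds with weights $3/4$ and $1/4$, and sum over the offsets. The covariance matrix of the $\xi_R$ of shape $\alpha$ then has norm at most $C2^{-\nu|\alpha|/4}$.

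If $2^{D|\alpha|}\le\ell^{1/2}$, there are fewer than $s_0$ rectangles of this shape. Otherwise the norm is at most $C\ell^{-5\gamma}$. If $s_0$ rectangles of this shape are large, some signed sum of $s_0$ of the $\xi_R$ exceeds $s_0h/4$. By a union bound, this has probability at most
$$\mathrm{poly}^{s_0}\exp(-s_0h^2\ell^{5\gamma}/C)\le\exp\big(-\ell^{1+\gamma}/(\log\ell)^C\big).$$
Summing over the $(J+1)^D$ shapes completes the proof. ∎

### A.2 Cutoff functions

We use the convolution construction of [10, Section 1.3]. For $1\le j\le\ell^2$ let $b_j=b/j$, with $b$ chosen so that $\sum_jb_j=1/4$. Then $b\ge1/(C\log\ell)$. Let $\chi$ be the convolution of $1_{[-1/2,1/2]}$ with the uniform densities on the intervals $[-b_j,b_j]$.

We have $0\le\chi\le1$ and $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Also $\chi=1$ on $[-\frac14,\frac14]$, and $\chi=0$ outside $(-\frac34,\frac34)$. With $\operatorname{sinc}\zeta=\sin\zeta/\zeta$,
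$$\hat\chi(\zeta)=\int\chi(u)e^{-\mathrm i\zeta u}du=\operatorname{sinc}(\zeta/2)\prod_j\operatorname{sinc}(b_j\zeta).$$
For $|\operatorname{Im}\zeta|\le1$ we have $|\operatorname{sinc}(b_j\zeta)|\le e^{b_j}\min\{1,1/(b_j|\zeta|)\}$. Use the first two factors for quadratic decay. Each further factor with $b_j|\zeta|\ge e$ gains $e^{-1}$. Hence
$$|\hat\chi(\zeta)|\le\frac{\mathrm{poly}}{1+|\zeta|^2}\,e^{-\Psi(|\zeta|)},\qquad\Psi(u)=\min\{bu/e,\ell^2\}. \tag{A.1}$$

Let $\phi$ be the $2\pi\delta$-periodic function equal to $1+(e^u-1)\chi(u/(4\delta))$ on $[-\pi\delta,\pi\delta]$. Then $\phi(u)=e^u$ for $|u|\le\delta$, and $|\phi-1|\le6\delta$ everywhere. Its Fourier series is
$$\phi(u)=\sum_{m\in\mathbb Z}\hat\phi_me^{\mathrm imu/\delta},\qquad\hat\phi_m=1_{m=0}+\tfrac2\pi\big[\hat\chi(4m+4\mathrm i\delta)-\hat\chi(4m)\big].$$

Finally let $N=\lceil2^D\ell^{2/3}/h\rceil+1$, and let $\tilde\chi$ be the $2\pi N$-periodization of $\chi$. It agrees with $\chi$ on $[-2N,2N]$. Its frequencies are $\zeta\in\mathbb Z/N$, with coefficients $\hat\chi(\zeta)/(2\pi N)$.

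### A.3 Expansion about step functions

Let $S$ be a set of at most $s$ rectangles, and choose integers $0<|j_R|\le N$ for $R\in S$. Define
$$a=h\sum_{R\in S}j_R1_R,\qquad Z_a=\int_\Omega e^a,\qquad Y_a=\frac1{Z_a}\int_\Omega w_0\,e^a\,\phi(x-a).$$
Each point lies in $(J+1)^D$ rectangles, so $\|a\|_\infty\le\ell^{3/4}$. Since $a$ is constant on the dyadic cubes of side $2^{-J}$, we have $e^a/Z_a\le2^{JD}=\mathrm{poly}$.

Let $\bar Y_a$ be the Riemann sum for $Z_a^{-1}\int w_0e^a$ on these cubes. Both $Z_a$ and $\bar Y_a$ cost $\mathrm{poly}$ to compute. Moreover $C^{-1}\le\bar Y_a\le C$, and $|Y_a-\bar Y_a|\le C\delta$ for every $x$.

The function $u\mapsto g(Z_au)$ is holomorphic on $|u-\bar Y_a|\le\bar Y_a/2$, where it is bounded by $e^{C\ell^{3/4}}$. Let $p_a$ be its Taylor polynomial of degree $K$ at $\bar Y_a$. Its coefficients in the monomial basis are bounded by $e^\ell$, and so is $|p_a(Y_a)|$. If $\|x-a\|_\infty\le\delta$, then $M_0=Z_aY_a$, and
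$$|g(M_0)-p_a(Y_a)|\le e^{C\ell^{3/4}}(C\delta)^K\le e^{-2\ell}. \tag{A.2}$$

For a further set $S'$ of rectangles, disjoint from $S$ and with $|S|+|S'|\le s$, put
$$X_{S,j,S'}=\prod_{R\in S}\tilde\chi(\xi_R/h-j_R)\prod_{R\in S'}\big(\tilde\chi(\xi_R/h)-1\big).$$
There are $\mathrm{poly}^s$ triples $(S,j,S')$, which is admissible, and $|X_{S,j,S'}|\le1$.

On $\mathcal G$ we have $|\xi_R|/h\le N-1$, so $\tilde\chi$ may be replaced by $\chi$. Also $X_{S,j,S'}$ vanishes unless every rectangle in $S\cup S'$ is large. The restrictions on $|S|+|S'|$ and on $|j_R|$ therefore have no effect on $\mathcal G$. Setting $j_R=0$ for $R\notin S$, we obtain on $\mathcal G$
$$\sum_{S'}X_{S,j,S'}=\prod_R\chi(\xi_R/h-j_R).$$
These products are nonnegative, and they sum to one over $(S,j)$. If one of them is nonzero, then $|\xi_R-hj_R|\le h$ for all $R$, and so
$$\|x-a\|_\infty\le(J+1)^Dh+\ell^{2/3}2^{-J\nu/4}\le\delta .$$
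Thus (A.2) applies on $\mathcal G$. The contribution of $\mathcal G^c$ is negligible, by Lemma A.1, the bounds above, and $\mathbb E\,g(M_0)^2<\infty$. Hence
$$\mathbb E\,g(M_0)=\sum_{S,j,S'}\mathbb E\big[X_{S,j,S'}\,p_a(Y_a)\big]+O(e^{-2\ell}). \tag{A.3}$$

### A.4 Passage to particle integrals

It remains to treat $\mathbb E[X_{S,j,S'}Y_a^k]$ for $k\le K$. Write $Y_a^k$ as an integral over $\Omega^k$. Expand each factor $\phi$, and each factor of $X_{S,j,S'}$, in its absolutely convergent Fourier series. Denote the indices by $m_i$ and $\zeta_R$ respectively.

Keep only the terms with $\sum_i|m_i|\le\ell\log^2\ell$ and $\sum_R|\zeta_R|\le\ell\log^2\ell$. The function $\Psi$ is increasing and subadditive. By (A.1), the discarded terms therefore contribute at most
$$\mathrm{poly}^{k+s}\,e^{-\Psi(\ell\log^2\ell)}\le e^{C\ell-\ell\log\ell/C},$$
which is negligible. There remain $\mathrm{poly}^s$ choices of $(\zeta_R)$, each with a coefficient of modulus at most $2^s$.

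Fix one choice. The sum $\sum_R\zeta_R\xi_R/h$ is a real combination of at most $2^Ds$ values of $x$. These define the fixed sites and their charges. With $\omega_i=m_i/\delta$ for the moving particles,
$$\mathbb E\exp\Big(\mathrm i\sum_i\omega_ix(z_i)\Big)=e^{-V/2},\qquad \sum_i|\omega_i|\le\Big(\frac1\delta+\frac{2^D}h\Big)\ell\log^2\ell\le Q .$$
The sum over $m\in\mathcal M$ is thus a particle integral, with
$$w_1(z,m)=\hat\phi_m\,Z_a^{-1}\,e^{a(z)-\mathrm ima(z)/\delta}.$$

For the knots take the multiples of $1/B$, the coordinates of the fixed sites and of the $\bar z_j$, and the endpoints of the sides of the rectangles in $S$. There are at most $B+Cs\le3B$ of them, so (P1)–(P4) hold. Substitution in (A.3) gives admissibly many particle integrals, with explicit coefficients of modulus at most $2^se^\ell\le e^{2\ell}$. ∎
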